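# The cost of a minimum-visit rule in functional principal component analysis with informative observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal analyses often discard subjects with fewer than $k$ visits. We determine what this costs when the visit intensity is an unknown function of the recorded past, bounded above and away from zero. For $k\ge2$ and errors with a density, the mean and covariance functions are identified for every law of the curves if and only if that density overlaps all its translates. For Gaussian errors, smooth mean and covariance functions, and a bounded moment of order $\delta>2$, the minimax rate is $(\log n)^{-(\delta-1)/2}$ for the mean. It is $(\log n)^{-(\delta-2)/2}$ for the covariance and, given an eigengap, the first principal component. Without the exclusion these rates are polynomial. For Lipschitz curves with sub-Gaussian tails and Gaussian errors of known variance, the minimax rate is $n^{-4\rho(1-\rho)+o(1)}$ once the reliability $\rho$ of an average of $k-1$ measurements exceeds an explicit threshold.

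## 1 Introduction

Cohorts are often restricted to subjects who were seen several times, and in health records such restrictions favour sicker patients (Rusanov et al., 2014). Our question comes from the CD4 analysis of Sang, Kong and Yang (2022). Their method allows visits to depend on earlier outcomes, and their analysis uses patients with more than two visits. When visits depend on outcomes, so does membership of such a cohort.

If observation times are independent of the curves, a minimum-visit rule only reduces the sample size. The theory for that case runs from Yao et al. (2005), Hall et al. (2006) and Li and Hsing (2010) to the minimax results of Yan and Yao (2026). Weaver et al. (2023) allow dependence through a latent factor, and Aue et al. (2026) treat Gauss–Markov curves under outcome-dependent dropout.

Sang et al. (2022) extend the inverse intensity weights of Lin et al. (2004) to pairs of visits. For smoothness $d$, they report uniform rates $(\log n/n)^{d/(2d+1)}$ for the mean and $(\log n/n)^{d/(2d+2)}$ for the covariance. Their theory requires a correctly specified Cox model for the visits and an unrestricted sample of subjects. One would like to remove the first requirement and to cover cohorts like the one in their application.

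We show how far this can be done. Polynomial rates survive if the intensity is unknown and nobody is excluded, or if subjects are excluded and the intensity is known. When the intensity is unknown and even the single-visit subjects are excluded, the optimal rate under moment conditions and Gaussian errors is logarithmic. For light-tailed curves measured precisely enough, we find the exact polynomial exponent. It does not depend on $d$, and it tends to zero as the measurements become more precise.

We know of no earlier identification or minimax theory for this problem. The closest impossibility results are those of Robins and Ritov (1997), where selection depends in an uncontrolled way on rich covariates, and Link (2003), where latent capture probabilities hide the size of a population. Khan and Tamer (2010) obtain slow rates from unbounded inverse weights. In our main example the target is identified, the inverse weights are bounded, and the intensity depends smoothly on one recorded outcome.

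## 2 Basic Setup

### 2.1 Functional principal components and the observation time process

Let $X$ be a random function on $[0,1]$ with continuous paths and $E\|X\|_\infty^2<\infty$. Write $\mu$ and $C$ for its mean and covariance functions, $\kappa_1\ge\kappa_2\ge\cdots$ for the eigenvalues of $C$, and $\varphi_1$ for the first eigenfunction.

A subject is seen at times $T_1<\cdots<T_N$, with outcomes $Y_j=X(T_j)+\epsilon_j$. The errors have a common law with mean zero and finite variance. Each $\epsilon_j$ is independent of $X$, $T_j$ and the earlier visits jointly. Let $\overline O(t)=\{(T_j,Y_j):T_j<t\}$.

**Assumption 1.** Given $X$ and $\overline O(t)$, visits occur with an intensity $\lambda\{t\mid\overline O(t)\}$ that depends only on $t$ and $\overline O(t)$. For fixed $\lambda_0>0$ and $\Gamma>1$, it satisfies $\lambda_0/\Gamma\le\lambda\le\lambda_0\Gamma$.

This is the visiting-at-random condition of Sang et al., with no auxiliary covariate and with the whole path $X$ in place of $X(t)$. The constant $\Gamma$ may be arbitrarily close to one.

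### 2.2 The minimum-visit rule

There are $n$ independent and identically distributed subjects. Outcomes are retained only for those with $N\ge k$, where $k$ is fixed. We let the data include the visit times of the excluded subjects as well. This strengthens the lower bounds, and our estimators do not use these times.

For $\mathbf t$ in $\Delta_j=\{0\le t_1\le\cdots\le t_j\le1\}$ and an error density $q$, put
$$f_{\mathbf t}(y)=E\prod_{i=1}^j q\{y_i-X(t_i)\}.$$
Write $y_{<k}=(y_1,\ldots,y_{k-1})$. Conditioning on $X$ shows that, on $\{N\ge k\}$, the first $k$ visits have subdensity
$$w(\mathbf t,y_{<k})f_{\mathbf t}(y),\qquad w=\prod_{j\le k}\lambda\{t_j\mid\overline O(t_j)\}\exp\Big[-\int_0^{t_k}\lambda\{s\mid\overline O(s)\}\,ds\Big].\tag{1}$$
The factor $w$ lies between positive constants and does not involve $y_k$. It distorts the law of the first $k-1$ outcomes, but preserves the conditional density
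$$\pi_{\mathbf t}(y_k\mid y_{<k})=f_{\mathbf t}(y)/f_{\mathbf t_{<k}}(y_{<k}).$$

### 2.3 Identification via repeated measurement

For $s\le t$, let the subscript $s;t$ stand for $(s,\ldots,s,t)\in\Delta_k$. Measurements taken at the same time are exchangeable, so $f_{s;s}$ is symmetric.

Suppose that $q$ is bounded and positive, and put $y^{(i)}=(y_1,\ldots,y_i,0,\ldots,0)\in\mathbb R^{k-1}$. Then $f_{s;s}(y^{(i-1)},y_i)=f_{s;s}(y^{(i)},0)$. Factorizing both sides and multiplying over $i$ gives
$$f_{s;t}(y)\ \propto\ \pi_{s;t}(y_k\mid y_{<k})\prod_{i=1}^{k-1}\frac{\pi_{s;s}(y_i\mid y^{(i-1)})}{\pi_{s;s}(0\mid y^{(i)})}.\tag{2}$$
This is the expansion of Brook (1964) and Besag (1974), with exchangeability supplying the missing conditionals. For $k\ge2$, the mean of $y_k$ under $f_{s;t}$ is $\mu(t)$, and the covariance of $y_1$ and $y_k$ is $C(s,t)$.

The exact condition is weaker than positivity. Call $q$ *overlapping* if $\int\min\{q(x),q(x-a)\}\,dx>0$ for every real $a$.

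**Theorem 1.** *Let $k\ge2$, and consider models satisfying Assumption 1.*

*(i) Suppose two models have overlapping error densities, possibly different, and the same law of the first $k$ visits given $N\ge k$. Then they have the same $\mu$ and $C$.*

*(ii) If an error law is singular to one of its translates, two models with this error law and bounded curves have the same law of the data but different $\mu$ and $C$.*

*(iii) If the errors are bounded, these models can be chosen with linear curves and different $\mu$, $C$, $\kappa_1$ and $\varphi_1$. Their intensities are $\lambda_0\exp[\beta g\{t,\overline O(t)\}]$, with the same bounded $g$ and $\beta=0,1$.*

**Remark 1.** The models in (iii) meet all the distributional assumptions of Sang et al., including a correct Cox model. Those assumptions alone therefore cannot give consistency in a restricted cohort. This does not contradict their theorems, which concern unrestricted samples.

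## 3 Estimation

Our first estimator does not use the error density. Let $h=1/\lceil n^{1/(2k+2)}\rceil$ and let $A$ be a positive integer. Divide $[0,1]$ and $[-A,A]$ into intervals of length $h$.

Given $(\mathbf t,y)$, let $n_0$ count the retained subjects whose first $k$ times and first $k-1$ outcomes fall in the same intervals as $(\mathbf t,y_{<k})$. Let $n_1$ count those among them whose $k$th outcome falls in the interval of $y_k$. Set
$$\widehat\pi_{\mathbf t}(y_k\mid y_{<k})=\frac{1+n_1}{h(1+n_0)}.\tag{3}$$
Insert (3) into (2) and normalize over $[-A,A]^k$ to obtain $\widehat f_{s;t}$. Let $\widehat\mu(t)$ be the mean of $y_k$ under $\widehat f_{t;t}$, and let $\widehat C(s,t)$ be the covariance of $y_1$ and $y_k$ under $\widehat f_{s;t}$.

Our second estimator is for $N(0,\sigma^2)$ errors with known $\sigma$. Put $\sigma_k^2=\sigma^2/(k-1)$ and $V_s=X(s)+\sigma_k Z$, where $Z$ is an independent standard normal variable. Let $\psi_s$ be the density of $V_s$, and let $m_{s,t}(v)=E\{X(t)\mid V_s=v\}$. Then
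$$(\log\psi_s)'(v)=\frac{m_{s,s}(v)-v}{\sigma_k^2},\qquad \mu(s)=\int v\psi_s(v)\,dv,\qquad E\{X(s)X(t)\}=\int v\,m_{s,t}(v)\psi_s(v)\,dv.\tag{4}$$
The first identity is Tweedie's formula. Efron (2011) uses it to turn a marginal density into a regression function that is immune to selection. We use it in the opposite direction.

Let $\ell=\log n$ and let $V$ be the average of $Y_1,\ldots,Y_{k-1}$. The *window* $W(s,t,v,h)$ consists of the retained subjects with
$$|T_k-t|\le h,\qquad |V-v|\le h,\qquad |T_j-s|\le h\ \text{ and }\ |Y_j-V|\le1\quad(j<k).$$
Define
$$D_s(v)=\ell^{k+1}\,\#W(s,s,v,1/\ell).$$
Let $J_s$ be the connected component of zero in $\{|v|\le\ell:D_s(v)\ge\ell^{4k+12}\}$. For $v\in J_s$, let $\widehat m_{s,t}(v)$ be the average of $Y_k$ over $W(s,t,v,h)$ with $h=D_s(v)^{-1/(k+3)}$. Let $\widehat\psi_s$ be the density on $J_s$ proportional to
$$\exp\Big[\sigma_k^{-2}\int_0^v\{\widehat m_{s,s}(x)-x\}\,dx\Big].$$
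The last two identities in (4) then give estimates of $\mu$ and $C$.

In both constructions, undefined estimates are set to zero, estimates are truncated to $[-L,L]$ with $L$ as below, and $\widehat C$ is extended by symmetry. Its leading eigenpair is $(\widehat\kappa_1,\widehat\varphi_1)$. If it has no positive eigenvalue, we take zero and any unit function.

## 4 Theoretical Properties

### 4.1 Minimax rates under moment conditions

Fix an integer $d\ge2$, a number $\delta>2$ and a constant $L\ge2^\delta$.

**Assumption 2.** The functions $\mu$ and $C$ and their partial derivatives up to order $d$ are continuous and bounded by $L$. Moreover, $E\|X\|_\infty^\delta\le L$ and $\kappa_1-\kappa_2\ge1/L$.

**Assumption 3.** The error density $q$ is fixed and Lipschitz. For positive constants $c_1,\ldots,c_4$ and $\gamma$,
$$c_1\exp(-c_2|x|^\gamma)\le q(x)\le c_3\exp(-c_4|x|^\gamma).$$

Assumption 2 is a uniform version of the smoothness, moment and eigengap conditions of Sang et al. Assumption 3 covers Gaussian errors, with $\gamma=2$, and Laplace or logistic errors, with $\gamma=1$.

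Write $R_n(\cdot)$ for the minimax expected loss over all laws of $X$ and all intensities allowed by the stated assumptions. The loss is the supremum norm for $\mu$ and $C$, absolute error for $\kappa_1$, and $L^2$ distance up to sign for $\varphi_1$. Implied constants depend only on $k$ and the fixed quantities in the assumptions.

We first record that neither difficulty alone prevents polynomial rates.

**Proposition 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $k=1$, all four risks are $O(n^{-c})$ for some $c=c(\delta)>0$.*

*(ii) If $k\ge2$ and the intensity is known, the retained records can be thinned to a sample of expected size proportional to $n$ with the following properties. Its curves have the law of $X$, each subject has at least $k$ visits, and the times are uniform and independent of the curves and errors.*

The next theorem gives the rates when the two difficulties occur together.

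**Theorem 2.** *Let $k\ge2$. Under Assumptions 1–3,*
$$R_n(\mu)\asymp(\log n)^{-(\delta-1)/\gamma},\qquad R_n(C)\asymp R_n(\kappa_1)\asymp R_n(\varphi_1)\asymp(\log n)^{-(\delta-2)/\gamma}.$$
*The first estimator of §3 attains these rates with $A=\lfloor c(\log n)^{1/\gamma}\rfloor$ and $c>0$ sufficiently small.*

**Remark 2.** The lower bound uses two models with linear curves and a known error law. In one, visits form an independent Poisson process. In the other, only the intensity of the $k$th visit is changed. It is an infinitely differentiable function of the last outcome and the time since the last visit, with derivatives bounded uniformly in $n$. Assuming more derivatives of the curves or of the intensity therefore does not help.

The results of Sang et al. concern a fixed model. Polynomial rates fail in that sense too.

**Proposition 2.** *Let $k\ge2$ and let $q$ satisfy Assumption 3. For any sequence of estimators of any one of the four targets, there is a fixed model satisfying Assumptions 1 and 2 under which the loss is not $O_P(n^{-c})$ for any $c>0$. In this model all moments of $\|X\|_\infty$ are finite.*

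### 4.2 The exact exponent for light-tailed curves

**Assumption 4.** The errors are $N(0,\sigma^2)$ with $\sigma>0$ known. The paths of $X$ are $L$-Lipschitz, and $\mathrm{pr}(\|X\|_\infty>x)\le L\exp\{-x^2/(2\tau^2)\}$ for $x\ge0$. Here $\tau>0$ is fixed and $L\ge\exp\{1/(2\tau^2)\}$.

Put
$$\rho=\frac{(k-1)\tau^2}{(k-1)\tau^2+\sigma^2},\qquad\alpha=4\rho(1-\rho).$$
For a signal with variance $\tau^2$, $\rho$ is the Spearman–Brown reliability of an average of $k-1$ measurements.

**Theorem 3.** *Let $k\ge2$ and $\rho\ge1/2$. Under Assumptions 1, 2 and 4, each of the four risks satisfies*
$$n^{-\alpha-o(1)}\le R_n\le n^{-\min\{\alpha,\,1/(k+3)\}+o(1)}.$$
*The second estimator of §3 attains the upper bound. In particular, if $\alpha\le1/(k+3)$, then*
$$R_n=n^{-4\rho(1-\rho)+o(1)}.$$

**Remark 3.** Without exclusion, $T_1$ is independent of $X$. Estimating $\mu$ from $(T_1,Y_1)$ is then ordinary regression, with exponent $d/(2d+1)$ (Stone, 1982). Now require three visits and take $d=2$. For $\tau=2\sigma$, the exponent is at most $32/81$, already below $2/5$. For $\tau=5\sigma$, it equals $200/2601\approx0.077$.

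## 5 Discussion

The retained data reveal the relative sizes of two subpopulations through subjects whose first $k-1$ outcomes could have come from either one. The visit process must treat such subjects alike, and their next outcome shows where they belong. Smaller errors, or a larger $k$, make these subjects rarer. This explains the dependence on $\gamma$ in Theorem 2 and on $\rho$ in Theorem 3. It is also a reason to keep subjects with a single visit, although they contribute no pair to a covariance smoother.

Our positive results require serially independent errors and visits that do not alter the curve. They do not cover auxiliary covariates. The exact exponent for $\alpha>1/(k+3)$ remains open. The estimators are designed to establish attainability, and our worst-case results make no claim about the size of any bias in the CD4 analysis.

# Supplementary Material

## S.1 Proofs

### S.1.1 A family of nearly indistinguishable models

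Let $k\ge2$ and $\eta=(1-1/\Gamma)e^{-\lambda_0}/2$. Let $u$ be a function of $Y_{<k}$ with $|u-1|\le\eta$. Define $\lambda_u=\lambda_0$, except while exactly $k-1$ visits have occurred, when
$$\lambda_u=\frac{\lambda_0}{1+(1/u-1)\exp\{\lambda_0(t-T_{k-1})\}}.$$
Since $|1/u-1|\le2\eta$, the denominator lies in $[1/\Gamma,\Gamma]$, and Assumption 1 holds.

Until the end of the study, the wait for the $k$th visit has survival function $1-u+ue^{-\lambda_0x}$. Relative to Poisson visits with rate $\lambda_0$, the complete record therefore has density
$$1+(u-1)H,\qquad H=1_{\{N\ge k\}}-1_{\{N=k-1\}}\{e^{\lambda_0(1-T_{k-1})}-1\}.\tag{S1}$$
The variable $H$ depends only on the times. Under Poisson visits, $E|H|=2\,\mathrm{pr}(N\ge k)\le2$.

Fix a process $U$, levels $a_0=0,a_1,a_2,\ldots$, and nonnegative weights $p_0=1,p_1,p_2,\ldots$ with $\sum_{i\ge1}p_i\le1/2$. Fix also nonnegative functions $\chi_1,\chi_2,\ldots$ of $Y_{<k}$ whose sum is at most one. For a binary sequence $\theta$ with $\theta_0=0$, put $S_\theta=\sum_{i\ge0}p_i(1+\eta\theta_i)$.

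Model $\theta$ has curves $X=U+a_I$, with $I$ independent of $U$, and intensity $\lambda_{u_\theta}$, where
$$\mathrm{pr}(I=i)=\nu_i(\theta)=\frac{p_i(1+\eta\theta_i)}{S_\theta},\qquad u_\theta=\frac{S_\theta/S_0}{1+\eta\sum_{i\ge1}\theta_i\chi_i}.$$
Then $|u_\theta-1|\le\eta$, and $\theta=0$ gives Poisson visits. A *one-level family* has $p_i=\chi_i=0$ for $i\ge2$.

Let $E_{i,\mathbf t}$ denote expectation over the outcomes of group $i$ at fixed times $\mathbf t\in\Delta_{k-1}$.

**Lemma S1.** *If $\theta$ and $\theta'$ differ only in coordinate $j$, the total variation distance between their laws for one subject's data is at most*
$$e_j=\sup_{\mathbf t}\Big\{p_jE_{j,\mathbf t}(1-\chi_j)+\sum_{i\ne j}p_iE_{i,\mathbf t}\chi_j\Big\}.$$

*Proof.* Put $B(\mathbf t)=\sum_iE_{i,\mathbf t}|\nu_i(\theta)u_\theta-\nu_i(\theta')u_{\theta'}|$. By (S1), the $L^1$ distance between the two laws on $\{N\ge k\}$ is at most $E(B;N\ge k)$, where the expectation is under Poisson visits.

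On $\{N<k\}$ only the times are seen. Their density is $1+\{\sum_i\nu_i(\theta)E_{i,\mathbf t}u_\theta-1\}H$, which changes by at most $B|H|$. Hence the total variation distance is at most $E(B|H|)/2\le\sup B$.

Now
$$\nu_i(\theta)u_\theta=\frac{p_i}{S_0}\cdot\frac{1+\eta\theta_i}{1+\eta\sum_l\theta_l\chi_l}.$$
For $i\ne j$, the last fraction changes by at most $(1+\eta)\eta\chi_j\le\chi_j$. For $i=j$, it is within $\eta(1-\chi_j)$ of one in both models. Since $S_0\ge1$ and $\eta\le1/2$, we obtain $B\le e_j$. ∎

**Lemma S2.** *Let $U(t)=\xi t$, where $\xi$ is a fair random sign. Suppose $a_i\ge3$ for $i\ge1$ and $\sum_{i\ge1}p_ia_i^\delta\le1/2$. Then every model satisfies Assumption 2. Changing $\theta_j$ moves $\mu$ by at least $cp_ja_j$, and each of $C$, $\kappa_1$ and $\varphi_1$ by at least $cp_ja_j^2$, where $c=c(\eta)>0$.*

*Proof.* We have $Ea_I^\delta\le1$, so $E\|X\|_\infty^\delta\le2^\delta$. Also $\mu=Ea_I\in[0,1]$ and $C(s,t)=st+b$, where $b=\mathrm{var}(a_I)\le1$. In the orthonormal system $\{\sqrt3\,t,\ 2-3t\}$, the covariance has matrix
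$$\begin{pmatrix}1/3+3b/4&\sqrt3\,b/4\\ \sqrt3\,b/4&b/4\end{pmatrix}.$$
Its eigengap $\{(1/3+b/2)^2+3b^2/4\}^{1/2}$ is increasing in $b$ and at least $1/3$. Thus Assumption 2 holds, and $d\kappa_1/db\ge1/2$. The angle $\vartheta$ of the leading eigenvector satisfies $\tan2\vartheta=3\sqrt3\,b/(2+3b)$, so $d\vartheta/db$ is bounded away from zero on $[0,1]$.

Changing $\theta_j$ from zero to one mixes the law of $a_I$ with a point mass at $a_j$, with weight $\omega\in[\eta p_j/2,\eta p_j]$. The mean increases by $\omega(a_j-\mu)\ge2\omega a_j/3$. Since $\omega\le1/8$, the variance $b$ increases by
$$\omega\{(1-\omega)(a_j-\mu)^2-b\}\ge\omega a_j^2/4.\qquad∎$$

Unless stated otherwise, we take $U$ as in Lemma S2 and $\chi_i=\chi(Y_{k-1}/a_i-1)$. Here $\chi$ is infinitely differentiable, takes values in $[0,1]$, equals one on $[-1/8,1/8]$, and vanishes outside $[-1/4,1/4]$. In a one-level family, or when $a_i=2^{i+1}$ for $i\ge1$, the supports are disjoint and every other level is at least $a_j/2$ away from $a_j$. As $|U|\le1$,
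$$e_j\le2\,\mathrm{pr}(|\epsilon_1|\ge a_j/8-1).\tag{S2}$$

We use Le Cam's two-point inequality (Tsybakov, 2009, Ch. 2). If the targets of the two models in Lemma S1 are $r$ apart, then for any estimator the two probabilities of a loss of at least $r/2$ sum to at least $1-ne_j$.

### S.1.2 Identification results

*Proof of Theorem 1.* (i) Label the models 0 and 1. By (1), for almost every $\mathbf t\in\Delta_k$,
$$f^1_{\mathbf t}(y)=r_{\mathbf t}(y_{<k})f^0_{\mathbf t}(y)\quad\text{for almost every }y,\tag{S3}$$
with $r_{\mathbf t}$ uniformly bounded. Paths are continuous and translation is continuous in $L^1$. Hence $\mathbf t\mapsto f^i_{\mathbf t}$ is continuous in $L^1(\mathbb R^k)$. Taking weak-star subsequential limits of $r_{\mathbf t}$ in $L^\infty(\mathbb R^{k-1})$ extends (S3) to every $\mathbf t\in\Delta_k$.

At $\mathbf t=(s,\ldots,s)$ both densities are symmetric. For each $j$, the ratio $r_{\mathbf t}$ therefore agrees $f^0_{s;s}$-almost everywhere with a function that omits $y_j$. Now $f^0_{s;s}$ is a mixture of product measures $Q_x^{\otimes k}$, where $Q_x$ is the law of $x+\epsilon_1$ and $x$ has the law of $X(s)$, both in model 0.

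For almost every such $x$, integrating out any one coordinate under $Q_x^{\otimes k}$ leaves the ratio unchanged. So the ratio is almost surely constant under that measure. By overlap, no two of these product measures are mutually singular. The constants must therefore agree, and hence equal one.

Thus $f^1_{s;s}=f^0_{s;s}$. Integrating (S3) over $y_k$ at $(s,\ldots,s,t)$ now shows that its ratio is also one. Therefore $f^1_{s;t}=f^0_{s;t}$, and this density determines $\mu(t)$ and $C(s,t)$.

(ii) Choose $a\ne0$ and a Borel set $F$ with $\mathrm{pr}(\epsilon_1\in F)=0$ and $\mathrm{pr}(a+\epsilon_1\in F)=1$. Take a one-level family with $U=0$, $a_1=a$, $p_1=1/2$ and $\chi_1=1_F(Y_{k-1})$. Then $e_1=0$. The two values of $\mathrm{pr}(I=1)$ are distinct and below $1/2$, so the means and covariances differ.

(iii) Take a one-level family with $p_1=a_1^{-\delta}/2$ and $a_1$ so large that the right side of (S2) vanishes. Apply Lemmas S1 and S2, and put $g=\log(\lambda_{u_\theta}/\lambda_0)$ for $\theta_1=1$. ∎

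### S.1.3 Rates under moment conditions

In every upper bound it suffices to treat $\mu$ and $C$. Indeed, $|\widehat\kappa_1-\kappa_1|\le\|\widehat C-C\|_\infty$. If $\vartheta$ is the angle between the leading eigenfunctions, then
$$(\kappa_1-\kappa_2)\sin^2\vartheta\le\langle\widehat C-C,\ \widehat\varphi_1\otimes\widehat\varphi_1-\varphi_1\otimes\varphi_1\rangle\le\sqrt2\,\|\widehat C-C\|_\infty\sin\vartheta.$$
So the eigenfunction loss is at most $2L\|\widehat C-C\|_\infty$. This also holds when $\widehat C$ has no positive eigenvalue, since then $\|\widehat C-C\|_\infty\ge1/L$.

*Proof of Theorem 2.* For the lower bounds, take a one-level family with $a_1=K(\log n)^{1/\gamma}$ and $p_1=a_1^{-\delta}/2$. By (S2) and Assumption 3, $ne_1\le1/2$ for large $K$ and $n$. Lemma S2 gives separations of order $a_1^{1-\delta}$ and $a_1^{2-\delta}$, and Le Cam's inequality applies.

For the upper bounds, Assumption 2 gives
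$$E\{X(t)-X(s)\}^2=\{\mu(t)-\mu(s)\}^2+\int_s^t\!\!\int_s^t\partial_1\partial_2C\le(L^2+L)(t-s)^2.$$
Since $q$ is bounded and Lipschitz, the densities $f_{\mathbf t}(y)$ of orders $j\le k$ are uniformly Lipschitz in $(\mathbf t,y)$. For large $n$, $\mathrm{pr}(\|X\|_\infty\le A)\ge1/2$. Hence, on $[-A,A]^j$,
$$f_{\mathbf t}(y)\ge\tfrac12\big[c_1\exp\{-c_2(2A)^\gamma\}\big]^j\ge h^{1/2},$$
provided the constant in $A$ is small enough. Within a histogram cell, these densities and $\pi$ thus vary by a factor $1+O(h^{1/2})$.

By (1), $En_1/En_0$ is a weighted average of integrals of $\pi$ over the interval containing $y_k$. Consequently, whatever $w$ is,
$$En_1/En_0=h\,\pi_{\mathbf t}(y_k\mid y_{<k})\{1+O(h^{1/2})\}.$$
Every time cell used meets $\Delta_k$ in volume at least $h^k/k!$. Therefore $En_0\ge En_1\gtrsim nh^{2k+1/2}\asymp h^{-3/2}$.

By Chernoff's inequality, each count has relative error at most $h^{1/2}$, except with probability $2\exp(-ch^{-1/2})$. There are polynomially many cells. So, with probability $1-O(n^{-1})$, we have $\widehat\pi/\pi=1+O(h^{1/2})$ uniformly. By (2), $\widehat f_{s;t}$ is then within a factor $1+O(h^{1/2})$ of $f_{s;t}$ conditioned on $[-A,A]^k$.

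Let $M=\|X\|_\infty+\max_{j\le k}|\epsilon_j|$, so that $EM^\delta\lesssim1$. For $r=1,2$, conditioning on the box changes a moment of order $r$ by at most a constant times $E(M^r;M>A)\lesssim A^{r-\delta}$. The estimators are bounded on the exceptional event. Hence
$$E\|\widehat\mu-\mu\|_\infty\lesssim h^{1/2}+A^{1-\delta},\qquad E\|\widehat C-C\|_\infty\lesssim h^{1/2}+A^{2-\delta}.\qquad∎$$

*Proof of Proposition 2.* We use the randomization argument for individual lower rates; see Antos et al. (2000). For $i\ge1$ take $a_i=2^{i+1}$ and $p_i=c_0e^{-i^2}$, with $c_0$ small enough for Lemma S2. All moments of $\|X\|_\infty$ are finite.

By (S2), $e_j\lesssim\exp(-2ca_j^\gamma)$ for some $c>0$. Put $n_j=\lceil\exp(ca_j^\gamma)\rceil$. Then $n_je_j\to0$ and $p_j=n_j^{-o(1)}$.

Draw the $\theta_i$ independently and uniformly from $\{0,1\}$. By Lemma S2 and Le Cam's inequality, there is $c'>0$ such that the loss at sample size $n_j$ is at least $c'p_j$ with average probability at least $(1-n_je_j)/2$. The reverse Fatou lemma gives a fixed $\theta$ for which this probability has limit superior at least $1/2$. ∎

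*Proof of Proposition 1.* (i) Now (1) is available for one visit and for two. Take $h=1/\lceil n^{1/8}\rceil$ and $A=\lceil h^{-1/16}\rceil$. Use (3) with one visit to estimate $f_s(y_1)$, and with two visits to estimate $\pi_{(s,t)}(y_2\mid y_1)$. Truncate the latter estimate at $c_3$, an upper bound for $\pi$.

By the inequalities of Chernoff and Hoeffding, the following statements hold uniformly with probability $1-O(n^{-1})$.

- The first estimate has error $O(h^{1/2})$, because its denominator count is of order $nh$ and $f$ is Lipschitz.
- On cells where $f_s(y_1)\ge h^{1/2}$ somewhere, $\pi$ varies by $O(h^{1/2})$ and $n_0\gtrsim nh^{7/2}$. There the second estimate has error $O\{h^{1/2}+h^{-1}(\log n/n_0)^{1/2}\}=O(h^{1/2})$.
- On the remaining cells, both $f_{(s,t)}$ and the product of the estimates are $O(h^{1/2})$.

So the product estimates $f_{(s,t)}$ within $O(h^{1/2})$ on $[-A,A]^2$. Its first and second moments have error $O(A^4h^{1/2}+A^{2-\delta})$, which is polynomially small. Truncating the estimates of $\mu$ and $C$ to $[-L,L]$ handles the exceptional event.

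(ii) Keep visit $j$ with probability $\lambda_0/[\Gamma\lambda\{T_j\mid\overline O(T_j)\}]$. In a filtration containing $X$ at time zero, the kept pairs $(T_j,\epsilon_j)$ have compensator $(\lambda_0/\Gamma)\,dt\,q(x)\,dx$. A point process with such a deterministic compensator is Poisson and independent of the initial $\sigma$-field (Jacod and Shiryaev, 2003, Theorem II.4.8). Select the subjects with at least $k$ kept visits. They all have $N\ge k$, so their records are available. ∎

### S.1.4 Rates for light-tailed curves

Throughout this subsection the conditions of Theorem 3 hold. Note that $\sigma_k^2=\tau^2(1-\rho)/\rho$. Let $G_s(v)=\mathrm{pr}(V_s>v)$ for $v\ge0$, and $G_s(v)=\mathrm{pr}(V_s<v)$ for $v<0$.

The next lemma is a form of the tail–density inequality of Block et al. (2022), where the same exponent arises in the study of smoothed empirical measures. We include a proof.

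**Lemma S3.** *Uniformly in $s$, $v$ and the model, $G_s(v)\le n^{o(1)}\max\{\psi_s(v),1/n\}^\alpha$.*

*Proof.* By symmetry take $v\ge0$. Write the maximum as $F=c_0\exp\{-z^2/(2\sigma_k^2)\}$, where $c_0=\max(1,1/\sigma_k)$. Then $0\le z\lesssim\ell^{1/2}$.

For a constant $K$ we have $\mathrm{pr}(\|X\|_\infty\le K)\ge1/2$. Thus $F\ge\psi_s(v)\gtrsim\exp\{-(v+K)^2/(2\sigma_k^2)\}$, which gives $v\ge z-O(1)$.

For $r\ge0$, split according to whether $X(s)\le v$, $v<X(s)\le v+r$ or $X(s)>v+r$. This gives
$$G_s(v)\lesssim F+Fe^{r^2/(2\sigma_k^2)}+e^{-(v+r)^2/(2\tau^2)}.$$
Choose $r=(2\rho-1)z$. Since $1-(2\rho-1)^2=\alpha$, the first two terms are $O(F^\alpha)$. Since $v+r\ge2\rho z-O(1)$ and $4\rho^2/\tau^2=\alpha/\sigma_k^2$, the last term is $O(F^\alpha e^{O(z)})$. ∎

**Lemma S4.** *With probability $1-O(n^{-1})$, the following hold for all $s\le t$. The interval $J_s$ contains a neighbourhood of zero. We have $n\psi_s\gtrsim\ell^{4k+12}$ on $J_s$, and $n\psi_s\lesssim\ell^{4k+12}$ at its endpoints. For $v\in J_s$,*
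$$|\widehat m_{s,t}(v)-m_{s,t}(v)|\lesssim\varepsilon_s(v):=\ell^2\{n\psi_s(v)\}^{-1/(k+3)}.$$

*Proof.* Let $|y_j|\le2\ell$ for $j<k$, and put
$$\Lambda=\exp\Big[-\sum_{j<k}\{y_j-X(t_j)\}^2/(2\sigma^2)\Big].$$
Write $\widetilde E(\cdot)=E(\Lambda\,\cdot)/E\Lambda$. We have $\Lambda\le1$ and $E\Lambda\ge e^{-O(\ell^2)}$. Hence $\widetilde E\exp(c\|X\|_\infty^2)\le e^{O(\ell^2)}$ for small $c>0$. By Jensen's inequality, $\|X\|_\infty$ has sub-Gaussian norm $O(\ell)$ under $\widetilde E$.

By (1), given a retained subject's first $k$ times and first $k-1$ outcomes, $Y_k$ has mean $M(\mathbf t,y_{<k})=\widetilde EX(t_k)$. Its conditional sub-Gaussian norm is $O(\ell)$.

Along any segment in $(\mathbf t,y_{<k})$, $\log\Lambda$ is Lipschitz with constant $O(\ell+\|X\|_\infty)$. Almost everywhere on the segment,
$$\partial\log E\Lambda=\widetilde E\,\partial\log\Lambda=O(\ell),\qquad \partial M=\widetilde E\,\partial X(t_k)+\widetilde{\mathrm{cov}}\{X(t_k),\partial\log\Lambda\}=O(\ell^2).\tag{S4}$$

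At times $(s,\ldots,s,t)$, the residuals $Y_j-V$ for $j<k$ are independent of $(X,V)$. There $M=m_{s,t}(\bar y)$, where $\bar y$ is the average of $y_{<k}$. Also, $\psi_s(v)$ is proportional to $E\Lambda$ at $y_{<k}=(v,\ldots,v)$. By convexity of $\Delta_k$, the times allowed in a window have volume of order $h^k$. Thus (1) and (S4) give, for $|v|\le\ell$ and $h\le1/\ell$,
$$E\,\#W(s,t,v,h)\asymp nh^{k+1}\psi_s(v),\tag{S5}$$
and $|M-m_{s,t}(v)|\lesssim\ell^2h$ throughout the window.

Windows are rectangles in $(T_1,\ldots,T_k,V)$, intersected with one fixed event. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, simultaneously for all windows and with probability $1-O(n^{-1})$,
$$\#W\le2E\,\#W+O(\ell),\qquad E\,\#W\le2\,\#W+O(\ell).\tag{S6}$$
Given the regressors, windows pick out only polynomially many subsets of subjects. A sub-Gaussian union bound shows that, with probability $1-O(n^{-1})$, the average of $Y_k-M$ over every nonempty window considered is $O\{\ell^{3/2}(\#W)^{-1/2}\}$.

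By (S5) and (S6), $D_s(v)\asymp n\psi_s(v)$ when $D_s(v)\ge\ell^{4k+12}$, and $n\psi_s(v)\lesssim\ell^{4k+12}$ otherwise. The density $\psi_s$ is continuous, bounded below near zero, and $O(e^{-c\ell^2})$ at $\pm\ell$. This proves the claims about $J_s$.

For $v\in J_s$, the chosen bandwidth satisfies $h\le\ell^{-4}$, and its window has $\#W\asymp h^{-2}$. The error is therefore $O(\ell^2h)$, as claimed. ∎

*Proof of Theorem 3.* For the lower bound, use a one-level family with
$$a_1=a,\qquad p_1=\exp\{-(a+1)^2/(2\tau^2)\},\qquad\chi_1=1_{\{V>a/(2\rho)\}}.$$
For large $a$, Lemma S2 applies and Assumption 4 holds. At fixed times, $V$ is within one of $a_I$ plus a $N(0,\sigma_k^2)$ variable. Moreover,
$$\frac{\{a/(2\rho)\}^2}{2\sigma_k^2}=\frac{a^2}{2\tau^2}+\frac{\{a-a/(2\rho)\}^2}{2\sigma_k^2}=\frac{a^2}{2\alpha\tau^2}.$$
Since $a/(2\rho)\le a$, Gaussian tail bounds give $e_1\le\exp\{-a^2/(2\alpha\tau^2)+O(a)\}$.

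Take $a=\tau(2\alpha\log n)^{1/2}+K$, with $K$ a large constant. Then $ne_1\to0$ and $p_1=n^{-\alpha-o(1)}$. Lemma S2 and Le Cam's inequality give the lower bound.

For the upper bound, work on the event of Lemma S4, and put $\alpha'=\min\{\alpha,1/(k+3)\}$. On $J_s$ we have $n\psi_s\ge1$ and $\psi_s\lesssim1$. So Lemma S3 gives
$$\varepsilon_s(v)\{G_s(v)+\psi_s(v)\}\le n^{o(1)}\{n\psi_s(v)\}^{-\alpha'}\psi_s(v)^{\alpha'}=n^{-\alpha'+o(1)}.\tag{S7}$$
Applied at the endpoints of $J_s$, the same lemma gives $\int_{J_s^c}\psi_s\le n^{-\alpha+o(1)}$.

By (4), $\widehat\psi_s$ is proportional to $\psi_se^{B_s}$ on $J_s$, where
$$|B_s(v)|\lesssim\Big|\int_0^v\varepsilon_s(x)\,dx\Big|\lesssim1/\ell.$$
In particular, $\widehat\psi_s\lesssim\psi_s$. Normalizing a nonnegative function at most doubles its $L^1$ distance from a density. Fubini's theorem and (S7) therefore give
$$\|\widehat\psi_s-\psi_s\|_1\lesssim\int_{J_s}|B_s|\psi_s+\int_{J_s^c}\psi_s\lesssim\int_{J_s}\varepsilon_sG_s+n^{-\alpha+o(1)}\le n^{-\alpha'+o(1)}.$$

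For $|v|\le\ell$ we have $|m_{s,t}(v)|\lesssim\ell$. The region $|v|>\ell$ contributes $O(e^{-c\ell^2})$ to the integrals in (4). Uniformly in $s\le t$, both integrals are thus estimated with error at most a constant times
$$\ell^2\|\widehat\psi_s-\psi_s\|_1+\ell\int_{J_s}\varepsilon_s\psi_s+e^{-c\ell^2}\le n^{-\alpha'+o(1)}.$$
The same bound follows for $\widehat\mu$ and $\widehat C$. They are bounded on the exceptional event, which has probability $O(n^{-1})$. ∎
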